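# Extending the Fast Reciprocal Root Algorithm to Irrational Powers

Claude

*Autonomous unpublished manuscript*

## Abstract

Day's generalisation of the Fast Reciprocal Square Root algorithm approximates a rational power of $x$ by forming one coarse value from the bit pattern of $x$ and a "magic constant", and then applying a polynomial. The constant stays fixed, and the error falls geometrically with the degree. This paper asks how many magic constants an irrational power needs in order to behave in the same way. We keep Day's setting: arithmetic is exact, relative error is measured over all $x>0$, and the refinement is a polynomial in $x$ and the coarse values.

The answer is five. We give an explicit five-constant algorithm for $x^{-\theta}$ whose error at total degree $4n+1$ is at most $6.5\times25^{-n}$ for every real $\theta\in(0,1]$. For irrational $\theta$, no four fixed coarse approximations give an error decaying faster than every power of the degree, and no three give convergence at all. If the coarse approximations may be chosen afresh for each degree $N$, two are necessary and sufficient for arbitrary accuracy, and their optimal error has order $1/\log N$.

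## 1 Introduction

Reading the bits of a positive floating point number as an integer, applying an affine map, and reading the result back gives a rough approximation to any power of that number. This first stage works for every real exponent. The refinement stage, in the general form given by Day [2023], needs a rational one. When $y\approx x^{-a/b}$, the product $x^ay^b$ measures the error in $y$, and a polynomial in this product corrects it. For an irrational exponent there is no such product.

The difficulty is already visible for fractions with large denominators, since the range of $x^ay^b$ grows exponentially with $a+b$. For the Adobe RGB gamma exponent $563/256$, a single refinement polynomial of degree $1000$ does not bring the error down to $1\%$ (Section 8).

Further coarse approximations cost only a few integer instructions, so it is natural to ask whether they can remove this dependence on the arithmetic of the exponent, and how many are required. In Day's exact-arithmetic model, we show that five fixed coarse approximations give geometric convergence at a rate independent of the exponent. We also show that four cannot do so for any irrational exponent, whichever powers of $x$ they approximate and whichever polynomials are used to combine them.

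## 2 Related Work

The piecewise linear logarithm underlying the method goes back to Mitchell [1962]. Blinn [1997] described the coarse approximation to a general power, without refinement. The constants for the reciprocal square root were analysed by Lomont [2003], Moroz et al. [2016] and Walczyk et al. [2018]. The closest work is that of Day [2023], who found the optimal constant and polynomial for every negative rational power and every degree. We use his description of a coarse approximation as a straight line in pseudolog coordinates. The polynomial iterations for fractional spectral powers of Dong and Sawin [2026] also assume a rational exponent.

Several magic constants have been used together before. Moroz et al. [2021] switch between constants for square roots and their reciprocals. Averaging two estimates for the sRGB exponents was suggested informally in [Stack Overflow 2011]. We know of no earlier lower bound on the number of constants.

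General powers are ordinarily computed by extracting the exponent and mantissa fields and approximating a logarithm and an exponential [Muller 2016]. Field extraction is not one of the operations in Day's scheme, and our lower bounds do not apply to programs which use it.

Two ingredients of our lower bound are classical. One is Bernstein's principle that rapid polynomial approximation on a real set persists at nearby complex points. The other is the comparison of residues of logarithmic differentials, familiar from functional transcendence (compare Ax [1971]).

## 3 Standard algorithm

Let $L$ be Day's pseudolog function, and write $E=L^{-1}$. With $m=t-\lfloor t\rfloor$,
$$E(t)=2^{\lfloor t\rfloor}(1+m)=2^{t+\delta(t)},\qquad \delta(t)=\log_2(1+m)-m. \tag{1}$$
The function $\delta$ is continuous and has period $1$. Between consecutive integers its slope decreases strictly from $0.442\ldots$ to $-0.278\ldots$. The range of $2^\delta$ is $[1,\eta]$, where
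$$\eta=\frac{2}{e\ln2}=1.0614\ldots$$

Put $X=L(x)$. To approximate $x^{-a/b}$, Day's algorithm computes
$$y=E\Big(\frac{c-aX}{b}\Big),\qquad z=x^ay^b,$$
and returns $y\,p(z)$. Its relative error is that of $p(z)$ as an approximation to $z^{-1/b}$ on the range of $z$. This range is a compact subinterval of $(0,\infty)$, so the minimax error decays geometrically with the degree.

We call any function $E(c+sX)$ a *coarse approximation*, with *slope* $s$ and *magic constant* $c$. Both may be arbitrary real numbers. A *scheme with $k$ constants* is a list
$$y_0=x,\qquad y_j=E(c_j+s_jX)\quad(1\leqslant j\leqslant k),$$
and we set $c_0=0$, $s_0=1$. Given $\theta>0$, the error of the scheme at degree $N$ is
$$\epsilon(N)=\inf_F\ \sup_{x>0}\ \big|x^\theta F(y_0,\dots,y_k)-1\big|, \tag{2}$$
where $F$ ranges over all real polynomials of total degree at most $N$. This covers every refinement built from additions, subtractions, multiplications and constants, including multiple iterations.

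## 4 Analysis and Generalisation

### 4.1 Refinement with five constants

Let $Y=-\theta X$, and let $m_X,m_Y$ be the fractional parts of $X,Y$. By (1),
$$x^{-\theta}=E(Y)\,H_\theta(m_X)\,H_1(m_Y),\qquad H_\theta(m)=\Big(\frac{2^m}{1+m}\Big)^{\theta}. \tag{3}$$
A fractional part is discontinuous, so no polynomial in coarse approximations can equal it. However, $H_\theta(0)=H_\theta(1)$, so it is enough to evaluate those polynomials in $m$ which agree at $0$ and $1$. We show that two extra constants evaluate all of them exactly.

For real $t$ with fractional part $m$, set
$$P=E(t),\qquad Q=E(-t),\qquad R=E(\tfrac23-t).$$
The products $PQ$ and $PR$ have period $1$, so we may take $t=m$. Then $P=1+m$ and $Q=1-\frac m2$, while $R=\frac53-m$ for $m\leqslant\frac23$ and $R=\frac43-\frac m2$ for $m\geqslant\frac23$. The constant $\frac23$ makes the mean of these two branches a multiple of $Q$, and we find
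$$u:=2PQ-2=m(1-m),\qquad w:=P(12R-18Q)=(1+m)\,|3m-2|. \tag{4}$$
Squaring removes the corner in $w$. Expanding gives
$$v:=\tfrac1{12}\big(w^2-4+16u-9u^2\big)=m(1-m)(1-2m). \tag{5}$$

Let $g(m)$ be a polynomial of degree at most $2n$ with $g(0)=g(1)$, and split it into its even and odd parts about $m=\frac12$. The even part is a polynomial in $u$. The odd part vanishes at $0$, $\frac12$ and $1$, so it is $v$ times a polynomial in $u$. Hence
$$g(m)=A(u)+vB(u),\qquad \deg A\leqslant n,\quad \deg B\leqslant n-2. \tag{6}$$
This is a polynomial of total degree at most $2n$ in $P,Q,R$.

We take $g$ to interpolate $H_\theta$ at the Chebyshev points $\frac12(1-\cos\frac{j\pi}{2n})$, $0\leqslant j\leqslant2n$. These include $0$ and $1$, so (6) applies. Call the resulting polynomials $A_\theta,B_\theta$.

If a function is analytic and bounded by $M$ inside the Bernstein ellipse of parameter $\varrho$, its interpolation error at degree $2n$ is at most $4M\varrho^{-2n}/(\varrho-1)$ [Trefethen 2013, Theorem 8.2]. For $[0,1]$ and $\varrho=5$, the ellipse lies in the strip $-0.8\leqslant\operatorname{Re}m\leqslant1.8$. There,
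$$\Big|\frac{2^m}{1+m}\Big|\leqslant\frac{2^{\operatorname{Re}m}}{1+\operatorname{Re}m}\leqslant\frac{2^{-0.8}}{0.2}<2.872 .$$
Since $H_\theta\geqslant\eta^{-\theta}$ on $[0,1]$ and $2.872\,\eta<3.05$, the relative error of $g$ is at most $3.05^\theta\,25^{-n}$. Treating both factors of (3) in this way gives
$$\epsilon(4n+1)\leqslant\big(1+3.05^\theta\,25^{-n}\big)\big(1+3.05\times25^{-n}\big)-1 \tag{7}$$
for the scheme whose five coarse approximations are
$$E(-X),\quad E(\tfrac23-X),\quad E(-\theta X),\quad E(\theta X),\quad E(\tfrac23+\theta X). \tag{8}$$

### 4.2 Which monomials can be used

For the rest of Section 4, $\theta$ is irrational and the scheme is arbitrary. Write $c,s\in\mathbb R^{k+1}$ for its vectors of constants and slopes. For $t\in\mathbb R^{k+1}$, let $E(t)$ and $D(t)$ have coordinates $E(t_j)$ and $\delta(t_j)$. Thus $y=E(c+Xs)$.

Let $V$ be the smallest subspace defined over $\mathbb Q$ which contains $s$. By Kronecker's theorem, each half-line of $c+\mathbb Rs$ is dense in $c+V$ modulo $\mathbb Z^{k+1}$.

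Grouping the monomials $y^\mu$ of $F$ according to the value of $\omega=\mu\cdot s+\theta$, we obtain
$$x^\theta F(y)=\sum_\omega2^{\omega X}G_\omega(c+Xs),$$
where each $G_\omega$ is continuous and $\mathbb Z^{k+1}$-periodic. By density, a function $G_\omega(c+Xs)$ which is not identically zero cannot tend to zero as $X\to+\infty$ or as $X\to-\infty$. If the error is finite, considering the largest and smallest such $\omega$ shows that every group with $\omega\ne0$ vanishes.

We may therefore assume that all monomials of $F$ are *admissible*, meaning that $\mu\cdot s=-\theta$. If there are no admissible monomials then $\epsilon(N)=1$, and our lower bounds are trivial.

Fix an admissible $\nu$, let $e_j$ be the coordinate vectors, and put
$$\varphi=\nu+\theta e_0,\qquad \Psi(t)=2^{\varphi\cdot(c+D(t))},\qquad \Phi(y)=F(y)/y^\nu .$$
On the line $t=c+Xs$ we have $x^\theta y^\nu=\Psi(t)$. The function $\Phi$ is a combination of monomials $y^\lambda$, where the integer vectors $\lambda$ are orthogonal to $s$ and hence to $V$. These monomials play the part of Day's $z$. On $c+V$ they equal $2^{\lambda\cdot(c+D(t))}$, so by density the error of $F$ is
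$$\sup_{t\in c+V}\big|\Psi(t)\,\Phi(E(t))-1\big|. \tag{9}$$

We shall also use the fact that *$e_0$ and $\nu$ are linearly independent as functionals on $V$*. Both are rational, so a dependence could be taken with rational coefficients. This is impossible, because their values on $s$ are $1$ and $-\theta$.

The case $k=1$ can now be settled. An admissible monomial $x^iy_1^j$ has $j\geqslant1$ and forces $s_1$ to be irrational. It is then the only admissible monomial, and $V=\mathbb R^2$. So $\Phi$ is constant, and $\max\Psi/\min\Psi=\eta^{i+j+\theta}$. The best choice is $i=0$, $j=1$, and the least possible error is
$$\frac{\eta^{1+\theta}-1}{\eta^{1+\theta}+1}. \tag{10}$$
It is attained by a multiple of the unrefined value $E(-\theta X)$.

### 4.3 Collisions

A coarse approximation of slope $0$ is constant. Two of the $y_j$ with equal slopes, whose constants differ by an integer, are proportional. Such redundancies can be removed, and adding further coarse approximations cannot increase $\epsilon(N)$. When treating at most three or at most four constants, we may thus assume that there are exactly that many, with no redundancy.

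Choose a rational plane $W\subseteq V$ on which $e_0$ and $\nu$ remain independent. Taking $W$ generic, we also arrange that the coordinates $t_j$ are nonconstant on $c+W$, and that no two of them differ there by an integer constant. We restrict (9) to $c+W$.

The *corner lines* $t_j\in\mathbb Z$ divide this plane into closed convex polygons, which we call *cells*. On a cell $\sigma$, the map $E$ agrees with an injective affine map $E_\sigma$, and $\Psi$ agrees with
$$\Psi_\sigma(t)=2^{\varphi\cdot(c-t)}\prod_jE_\sigma(t)_j^{\varphi_j}.$$
Both extend holomorphically to complex points of $c+W\otimes\mathbb C$ near any $p\in\sigma$.

Let $\lambda^1,\dots,\lambda^{k-1}$ be a basis of $W^\perp\cap\mathbb Z^{k+1}$, and let the cells $\sigma,\sigma'$ contain $p$. A real or complex pair $(t,t')$ near $(p,p)$ is a *collision* if
$$E_\sigma(t)^{\lambda^i}=E_{\sigma'}(t')^{\lambda^i}\qquad(1\leqslant i\leqslant k-1). \tag{11}$$
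At a collision, every possible $\Phi$ takes the same value at $E_\sigma(t)$ and $E_{\sigma'}(t')$. A *collision curve* is a nonconstant holomorphic family of collisions $(t(\zeta),t'(\zeta))$, equal to $(p,p)$ at $\zeta=0$, which parametrises a branch of an algebraic curve.

For a rational exponent, two inputs with the same $z$ need the same correction. The following lemma shows that an irrational exponent behaves in the opposite way.

**Lemma 1.** *If $\Psi_\sigma(t)\equiv\Psi_{\sigma'}(t')$ along a collision curve, then $E_\sigma(t)\equiv E_{\sigma'}(t')$ along it.*

*Proof.* The ratios $r_j=E_{\sigma'}(t')_j/E_\sigma(t)_j$, and the function $h=\varphi\cdot(t'-t)$, are meromorphic on the compact Riemann surface of the curve. Logarithmic differentiation of the hypothesis gives
$$\theta\,\frac{dr_0}{r_0}+\frac{d(r^\nu)}{r^\nu}=\ln2\;dh ,$$
first near $\zeta=0$ and therefore on the whole surface. An exact differential has no residues, so at every point
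$$\theta\operatorname{ord}r_0+\operatorname{ord}r^\nu=0 .$$
The orders are integers and $\theta$ is irrational, so both vanish. Hence $r_0$ and $r^\nu$ are constant, and they equal $1$ at $\zeta=0$.

Near $\zeta=0$, equation (11) says that the vector $(\log r_j)_j$ lies in $W\otimes\mathbb C$. We have just shown that $e_0$ and $\nu$ annihilate it. They are independent on $W$, so the vector is zero. ∎

### 4.4 Three constants

When $k=3$, the map $t\mapsto(E(t)^{\lambda^1},E(t)^{\lambda^2})$ is a continuous, doubly periodic map from the plane $c+W$ to $\mathbb R^2$. Let $p$ maximise its first coordinate. If the map were injective near $p$, invariance of domain would make it open there, contradicting maximality.

So, for some cells $\sigma,\sigma'$ containing $p$, there are real collisions with $t\in\sigma$, $t'\in\sigma'$ and $t\ne t'$, arbitrarily close to $(p,p)$. They form a semialgebraic set. The Nash curve selection lemma [Bochnak et al. 1998, §8.1] says that a point in the closure of a semialgebraic set is the starting point of an analytic, algebraic arc which runs into the set. This supplies a collision curve.

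Since $E$ is injective, Lemma 1 shows that one of these real collisions has $\Psi(t)\ne\Psi(t')$. The value of $\Phi$ is the same at both points, so (9) gives
$$\epsilon(N)\geqslant\frac{|\Psi(t)-\Psi(t')|}{\Psi(t)+\Psi(t')}>0\qquad\text{for all }N. \tag{12}$$

### 4.5 Four constants

When $k=4$, the plane is mapped into $\mathbb R^3$, and invariance of domain no longer produces real collisions. We use complex ones instead. After clearing denominators, (11) consists of three polynomial equations in four complex unknowns. Every component of its solution set therefore has dimension at least one. In particular, *any two cells containing a point $p$ have a collision curve through $(p,p)$*.

We need such a curve on which $E_\sigma(t)\not\equiv E_{\sigma'}(t')$. If $W$ contains a coordinate vector $e_j$, then each $\lambda^i$ has $j$th entry zero, and we take $\sigma'=\sigma$, $t=p$, $t'=p+\zeta e_j$. Otherwise we use the following lemma, proved in Appendix A.

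**Lemma 2.** *If $k=4$ and $W$ contains no coordinate vector, there are cells $\sigma,\sigma'$ with a common point $p$ such that the planes $E_\sigma(c+W)$ and $E_{\sigma'}(c+W)$ meet only at $E(p)$.*

The complexified planes then also meet only at $E(p)$. For these cells, $E_\sigma(t)=E_{\sigma'}(t')$ forces $t=t'=p$, so any collision curve will do.

In either case, Lemma 1 gives an integer $K\geqslant1$ and a number $\beta\ne0$ such that
$$\frac1{\Psi_\sigma(t(\zeta))}-\frac1{\Psi_{\sigma'}(t'(\zeta))}=\beta\zeta^K+O(\zeta^{K+1}). \tag{13}$$
These depend on the scheme, but not on $F$.

It remains to carry the error bound from real points to complex ones. Suppose $F$ has degree at most $N$ and error $\epsilon$. Choose affine coordinates in which $p=0$ and $[0,1]^2\subset\sigma$. Take this square so small that
$$T=E_\sigma^{\,\nu}/\Psi_\sigma$$
is holomorphic on the complex polydisc of radius $3$. Its Taylor polynomial $T_N$ of degree $N$ then has error $O(2^{-N})$ on the unit polydisc. By (9), the polynomial $F\circ E_\sigma-T_N$ has size $O(\epsilon+2^{-N})$ on the square.

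Bernstein's inequality says that a polynomial of degree at most $N$ is at most $\varrho^N$ times as large on the ellipse of parameter $\varrho$ as it is on the interval. Points within $O(N^{-2})$ of the interval lie in an ellipse with $\varrho=1+O(1/N)$. Applying the inequality in each variable, we find
$$\Phi(E_\sigma(t))=\frac1{\Psi_\sigma(t)}+O(\epsilon+2^{-N})$$
for complex $t$ within $O(N^{-2})$ of $p$. The same holds for $\sigma'$.

Now put $\zeta=N^{-2}$. The two values of $\Phi$ agree, so (13) gives $N^{-2K}=O(\epsilon+2^{-N})$. Since $\epsilon(N)$ is nonincreasing, there is a $\gamma>0$ such that
$$\epsilon(N)\geqslant\gamma N^{-2K}\qquad\text{for all }N\geqslant1. \tag{14}$$

## 5 Main result

Equations (3)–(6) give the following procedure.

**Algorithm 1.** Five-constant approximation to $x^{-\theta}$

```
1: function Correction(t, A, B)
2:   P = E(t);  Q = E(−t);  R = E(2/3 − t)
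3:   u = 2PQ − 2;  w = P(12R − 18Q)
4:   v = (w² − 4 + 16u − 9u²)/12
5:   return A(u) + v B(u)

6: function Power(x, θ)
7:   X = L(x);  Y = −θX
8:   return E(Y) · Correction(X, A_θ, B_θ) · Correction(Y, A_1, B_1)
```

Collecting (7), (10), (12) and (14), we have proved the following.

**Theorem 1.** *Let $\theta>0$, and define the error of polynomial refinement in exact arithmetic by (2).*

1. *The five-constant scheme (8) satisfies (7) for all $n\geqslant1$. In particular, $\epsilon(4n+1)\leqslant6.5\times25^{-n}$ whenever $\theta\leqslant1$.*

*If $\theta$ is irrational, then for arbitrary real slopes and constants, fixed independently of $N$:*

2. *Every scheme with at most four constants has $\epsilon(N)\geqslant\gamma N^{-2K}$ for all $N\geqslant1$, where $\gamma,K>0$ depend on $\theta$ and the scheme.*
3. *Every scheme with at most three constants has $\inf_N\epsilon(N)>0$.*
4. *The least error attainable with one constant is (10), at every degree $N\geqslant1$.*

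For negative powers, then, the least number of fixed magic constants giving geometric convergence is one when the exponent is rational, and five when it is irrational. Positive powers can be computed by multiplying by an integer power of $x$.

## 6 Retuning the constants at each degree

Day's optimal constant does not depend on the degree. For an irrational exponent, allowing the scheme to vary with $N$ restores convergence with fewer constants, though only very slowly. Call a scheme *separated* if every slope lies in $\mathbb Q$ or in $\theta\mathbb Q$, as in (8).

**Theorem 2.** *Let $\theta>0$ be irrational and $N\geqslant2$. The infimum of $\epsilon(N)$ over all two-constant schemes lies between $\gamma/\log N$ and $\gamma'/\log N$, where $\gamma,\gamma'>0$ depend only on $\theta$. The same holds for separated schemes with three constants, and with four.*

### 6.1 The upper bound

Take an integer $b\geqslant2$, let $a=\lfloor b\theta\rfloor$, and put
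$$y_1=E(-\theta X),\qquad y_2=E((b\theta-a)X),\qquad z=x^ay_1^by_2 .$$
By (1), $z$ lies in $[1,\rho]$ with $\rho=\eta^{a+b+1}$, and
$$x^\theta y_1z^{-1/b}=2^{(\theta-a/b)\delta(X)-\delta((b\theta-a)X)/b}\in[\eta^{-1/b},\eta^{1/b}].$$

Expand $z^{-1/b}$ in powers of $1-z/\rho$. The coefficients are positive and decreasing, so the sum $p(z)$ of the first $n$ terms has relative error at most $(1-1/\rho)^n$. With $n=\lceil\rho\ln b\rceil$, the approximation $y_1p(z)$ has error $O(1/b)$ and degree $e^{O(b)}$, as required.

Replacing $y_2$ by the product $E(b\theta X)E(-aX)$ gives a separated three-constant scheme, to which the same argument applies.

### 6.2 The lower bound

We restrict (9) to a line along which at most two coordinates vary. The following lemma is proved in Appendix B.

**Lemma 3.** *Let $\lambda\in\mathbb Z^2$ be primitive, let $q=\max_j|\lambda_j|$, and let $\Gamma$ be a line orthogonal to $\lambda$. Let*
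$$G(t)=\sum_\varphi p_\varphi\,2^{\varphi\cdot D(t)},$$
*where the vectors $\varphi\in\mathbb R^2$ are congruent modulo $\mathbb Z\lambda$ and satisfy $\vartheta\leqslant|\varphi|\leqslant N$, with $0<\vartheta\leqslant1$ and $N\geqslant2$. Write $d=|\det(\varphi,\lambda)|$ and $\epsilon=\sup_\Gamma|G-1|$. Then:*

1. *$\epsilon\geqslant\gamma\min(1,d/q)$;*
2. *$\epsilon\geqslant\gamma\vartheta$ whenever $q\geqslant C\log N$.*

*Here $\gamma>0$ is absolute, and $C$ depends only on $\vartheta$.*

When $d\geqslant\vartheta$, the two parts together give a lower bound of order $1/\log N$, whatever the value of $q$.

For two constants, $e_0$ and $\nu$ are independent on $V$. Hence $V$ contains a primitive integer vector $\xi$ with $\xi_0=0$ and $\nu\cdot\xi\ne0$. Only $t_1$ and $t_2$ can vary along $c+\mathbb R\xi$, and every admissible $\mu$ has $\mu\cdot\xi=\nu\cdot\xi$. Lemma 3 therefore applies to the vectors $(\mu_1,\mu_2)$, with $\lambda=(\xi_2,-\xi_1)$, $d\geqslant1$ and $\vartheta=1$.

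For a separated scheme, discard zero slopes and divide the indices into the rational class, which contains $0$, and the irrational class. Then $V$ is the sum of two rational lines, one supported on each class. With at most five indices, one class has at most two members. Let $\xi$ be a primitive integer vector on its line, and adjoin a constant dummy coordinate if the class has only one member.

If this is the irrational class, the previous argument applies. If it is the rational class, every admissible $\mu$ has $\mu\cdot\xi=0$. The restrictions of $\mu+\theta e_0$ to this class then have length between $\theta$ and $N+\theta$, and $d=\theta|\xi_0|\geqslant\theta$. Lemma 3, with $\vartheta=\min(1,\theta)$ and $N+\theta$ in place of $N$, completes the proof of Theorem 2.

## 7 Implementation details

Let $I$ denote the single-precision bit pattern read as an integer, so that $I(E(t))=2^{23}(t+127)$. The main coarse approximation $y=E(-\theta X)$ is given by
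$$I(y)=127\times2^{23}(1+\theta)-\theta I(x).$$
The other four are obtained by applying
$$I(Q)=\texttt{0x7F000000}-I(P),\qquad I(R)=\texttt{0x7F555555}-I(P)$$
to $P=x$ and to $P=y$. Each costs one integer subtraction, and neither hexadecimal constant depends on $\theta$.

The numerical factors in lines 3 and 4 of Algorithm 1 can be absorbed into the polynomials. Each correction then has the form
$$A^*(PQ)+\big(P(R-\tfrac32Q)\big)^2B^*(PQ).$$
For $n\geqslant2$, Horner's rule evaluates the whole algorithm in $8n+8$ floating point operations, without fused multiply-adds.

All our error bounds assume exact arithmetic and unlimited exponent range. We have not tuned or measured a finite-precision implementation, and we claim no speed advantage over methods which extract the mantissa directly.

## 8 Results

### 8.1 Rate of convergence

For every $\theta\in(0,1]$, taking $n=5$ gives an error below $6.7\times10^{-7}$ in 48 floating point operations.

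The argument of Section 4.1 applies to any $\varrho<3+2\sqrt2$. Asymptotically, therefore, the error falls by a factor of at least $(3+2\sqrt2)^2\approx34$ for each increase in $n$. This is the rate of Day's optimal reciprocal square root, now obtained for every exponent. The agreement arises because $PQ$, like his $z$, has a range whose endpoints are in the ratio $9/8$.

### 8.2 Rational powers with large denominators

Algorithm 1 also applies when $\theta=a/b\leqslant1$. It gives $p$ correct bits in $O(p)$ floating point operations, uniformly in $a$ and $b$.

For Day's scheme, with $a/b$ in lowest terms, Lemma 3(2) applies with $\lambda=(a,b)$ and $\vartheta=1$. The error stays above an absolute constant until the degree is exponential in $b$. A program with $M$ multiplications has degree at most $2^M$. Hence every polynomial refinement of his coarse approximation, iterated or not, needs $\Omega(b)$ multiplications to pass that accuracy.

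As a concrete case, take $x^{563/256}=x^3\,x^{-205/256}$. For any prescribed fractional part of $X$, the argument of Day's coarse approximation comes within $1/512$ of any prescribed value modulo $1$. For every choice of his constant, the ratio $\rho=z_{\max}/z_{\min}$ therefore satisfies
$$\log_2\rho\geqslant461\log_2\eta-0.443 ,$$
and so $\rho>6\times10^{11}$.

Rescale the range of $z$ to $[1,\rho]$, and suppose that $p$ approximates $z^{-1/256}$ to within $1\%$. Then $|p|\leqslant1.01$ and $p(1)-p(1000)>0.0068$. If $\deg p\leqslant1000$, however, Markov's inequality gives
$$p(1)-p(1000)\leqslant999\cdot\frac{2\times1000^2\times1.01}{\rho-1}<0.0034 .$$
So a single refinement step of degree at most $1000$ cannot reach $1\%$.

### 8.3 What is not settled

Theorem 1 leaves open whether four fixed constants with unrestricted slopes can give slow convergence, rather than none. Theorem 2 leaves open the optimal rate for three or four retuned constants whose slopes are not separated.

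## Appendix A. Proof of Lemma 2

Group the five coordinates into *families*, placing two together when their gradients on $W$ are parallel. There are at least two families, since $\dim W=2$. No family has four members, since $W$ contains no coordinate vector.

Call a family *flat at $p$* if all its members are integers at $p$ and their gradients are positive multiples of one another. A family with at least two members has a corner line along which it is not flat. Otherwise its members would have the same corner lines and the same orientation, and would differ by integer constants.

**Choice of the point.** Let $f$ count the families with a corner line through $p$, and let $g$ count those which are not flat at $p$. We choose $p$ so that
$$f+\min(g,2)\geqslant4. \tag{15}$$

If two families each have at least two members, take the crossing of a non-flat corner line from each. Then $f,g\geqslant2$.

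Otherwise the family sizes are $(3,1,1)$, $(2,1,1,1)$ or $(1,1,1,1,1)$. Take any crossing of two corner lines, using in the first case a non-flat line of the large family. Every family is counted by $f$ or by $g$, and in the first case the large family is counted by both. So $f+g\geqslant4$ and $f\geqslant2$, which give (15).

**The image spans at least four dimensions.** For small $\xi\in W$, the $j$th coordinate of
$$J(\xi)=E(p+\xi)-E(p)$$
is a positive multiple of $\xi_j+\frac13|\xi_j|$ if $p_j$ is an integer, and of $\xi_j$ otherwise. Let $S$ be the span of these five functions.

Modulo linear functions, $S$ has dimension $f$, because corners along different lines cannot cancel. Also, $S$ contains the linear form of each non-flat family. This comes either from a member with no corner at $p$, or from two members whose gradients point in opposite directions. Hence $\dim S\geqslant4$ by (15), and the image of $J$ spans at least four dimensions.

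**Two of the planes meet only at zero.** The map $J$ is injective and positively homogeneous, and it sends each sector around $p$ into a plane through $0$. Suppose that every two of these planes share a line.

Take two distinct ones, meeting in a line $\ell$ and spanning a three-dimensional space $U$. Some third plane $\Pi$ is not contained in $U$. Any such plane meets $U$ in at most a line, which must lie in both of the first two planes and so equals $\ell$. A plane contained in $U$ must meet $\Pi$ within $\Pi\cap U=\ell$. Thus all the planes contain $\ell$.

There are at least three distinct planes, so on going round $p$ the plane changes across at least three rays. Each such ray is mapped into the intersection of two distinct planes, which is $\ell$. But an injective, positively homogeneous map sends at most two rays into a line. This contradiction proves the lemma. ∎

## Appendix B. Proof of Lemma 3

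We regard $\Gamma$ as a circle in $\mathbb R^2/\mathbb Z^2$, assume $|\lambda_1|=q$, and write $z=2^{\lambda\cdot D(t)}$.

**Part 1.** It suffices to find $t,t'\in\Gamma$ with the same $z$, and with $|D(t)-D(t')|$ bounded below by an absolute constant. Indeed, $D(t)-D(t')$ is then orthogonal to $\lambda$, and
$$G(t)=2^{\pm d\,|D(t)-D(t')|/|\lambda|}\,G(t'),$$
which gives the bound. If $\lambda_2=0$ then $z$ is constant and $t_2$ is free, so such points exist. Assume $\lambda_2\ne0$.

Suppose first that $\Gamma$ has a point with $t_2=0$ and $t_1\in[0.47,0.97]$. This always happens when $q\geqslant2$, because the points with $t_2=0$ are spaced $1/q$ apart. On the arc $|t_2|\leqslant0.01$ through this point, $t_1$ stays in $[0.46,0.98]$, and
$$\frac{d\log_2z}{dt_2}=\lambda_2\big(\delta'(t_2)-\delta'(t_1)\big)$$
has one sign for $t_2<0$ and the opposite sign for $t_2>0$. So two points of the arc have equal $z$ and $|\Delta t_2|\geqslant0.01$. Since $\delta'<-0.01$ on $[0.46,0.98]$,
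$$|\Delta\delta(t_2)|=\frac q{|\lambda_2|}\,|\Delta\delta(t_1)|\geqslant0.01\,|\Delta t_2|\geqslant10^{-4}.$$

There remain the cases $\lambda=\pm(1,1)$ and $\lambda=\pm(1,-1)$.

If $t_1+t_2=\tau$ on $\Gamma$, exchanging the coordinates preserves $z$. The function $\max_t|\delta(t)-\delta(\tau-t)|$ is continuous and periodic in $\tau$. It is positive, because the unequal slopes at the corner of $\delta$ rule out a reflection symmetry. It is therefore bounded below.

If $t_2=t_1+\tau$ on $\Gamma$, we may assume $0\leqslant\tau\leqslant\frac12$ by exchanging indices. For $\tau\geqslant0.03$, the arc argument above applies. For $\tau<0.03$, $z$ is monotone in $t_1$ on each of $[-\tau,0]$ and $[0,1-\tau]$. Its value at $t_1=\frac12$ is thus also taken on $[-\tau,0]$, and the two values of $\delta(t_1)$ differ by more than $0.07$.

**Part 2.** Write each $\varphi$ as $\kappa\lambda+\varphi^\perp$ with $\varphi^\perp\perp\lambda$. The vector $\varphi^\perp$ is common to all terms, the numbers $\kappa$ differ by integers, and $|\kappa|\leqslant N$. We may assume $\epsilon\leqslant1$ and, by Part 1, $|\varphi^\perp|\leqslant1$. Then
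$$h(z)=\sum p_\varphi z^\kappa$$
is bounded by an absolute constant $M$ on the range $[z_0,z_1]$ of $z$.

Let $\bar\delta=\log_2\eta$. The circle $\Gamma$ passes within $1/q$ of every point of the torus, so $D(\Gamma)$ passes within $O(1/q)$ of every point of $[0,\bar\delta]^2$. In particular, $\log_2(z_1/z_0)\geqslant q\bar\delta-O(1)$.

The function $\log|h|$ is single-valued and subharmonic on $\mathbb C\setminus\{0\}$. Let $g_0,g_\infty$ be the Green functions of the complement of $[z_0,z_1]$, with poles at $0$ and $\infty$. The maximum principle gives
$$\log|h|\leqslant\log M+N(g_0+g_\infty).$$
For $z_0\leqslant|z|\leqslant z_1$ we have $g_\infty=O(\sqrt{|z|/z_1})$ and $g_0=O(\sqrt{z_0/|z|})$. Hence $h=O(1)$ on the annulus
$$N^2z_0\leqslant|z|\leqslant z_1/N^2.$$
By Cauchy's estimate, each individual term $p_\varphi z^\kappa$ is also $O(1)$ there.

Now restrict to those $t\in\Gamma$ for which $D(t)\in[\bar\delta/4,3\bar\delta/4]^2$. If $C$ is large enough, $\log_2z$ is then at distance at least $q\bar\delta/8$ from the logarithms of both radii of the annulus. The terms with $|\kappa|\geqslant\frac12$ therefore sum to $O(2^{-q\bar\delta/16})$.

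At most one term of $G$ remains. It is a constant multiple of $2^{\varphi\cdot D(t)}$, and $\varphi\cdot D(t)$ varies by at least $\vartheta\bar\delta/4$ over these points. For $C$ sufficiently large in terms of $\vartheta$, it follows that $\epsilon\geqslant\gamma\vartheta$. ∎
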